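# Overfitting at convergence: the sharp worst-case test error of the CQ algorithm for consistent split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** CQ-type algorithms train classifiers by solving a split feasibility problem built from $N$ random samples, but their convergence theorems concern only those samples. We study the error on a new sample for consistent problems with operators of norm at most one and a solution within unit distance of the starting point. We prove that the worst-case test error of the CQ algorithm after $n$ steps, over all dimensions, has exact order $\min\{1,1/n+n/N^2\}$. The same holds for its inertial Mann version with exact projections and constant parameters in an explicit range. The lower bound holds already for vector-valued linear least squares. It disproves the conjecture of Zhang, Teng and Zhang that gradient methods keep the error $O(1/N)$ on realizable smooth convex problems however long they run. It follows from a trade-off between training and test error that applies to all Fejér monotone and all Krylov-type methods. We also construct one problem in $\ell_2$, independent of $N$, on which the test error of the weak limit stays bounded away from zero. This cannot happen when the iteration for the whole population converges strongly.

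**Keywords:** split feasibility problem; inertial technique; weak convergence; generalization; overfitting

**Mathematics Subject Classification:** 47J25, 65K10, 68Q32, 90C25

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces, and let $\mathcal A$ be a bounded linear operator between these spaces. The split feasibility problem (SFP) of Censor and Elfving [8] asks for

$$\mu^*\in C\quad\text{with}\quad \mathcal A\mu^*\in Q. \tag{1.1}$$

In 2002, Byrne [7] introduced the CQ algorithm

$$\mu_{n+1}=P_C\big(\mu_n-\lambda\mathcal A^*(I-P_Q)\mathcal A\mu_n\big). \tag{1.2}$$

Yang [24] replaced $C$ and $Q$ by half-spaces $C_n$ and $Q_n$. In 2023, Suantai, Peeyada, Fulga and Cholamjiak [22] combined this relaxation with a Mann step and the inertial step of Alvarez and Attouch [1]:

$$\begin{cases}\nu_n=\mu_n+\sigma_n(\mu_n-\mu_{n-1}),\\ \mu_{n+1}=(1-\alpha_n)\nu_n+\alpha_nP_{C_n}\big(\nu_n-\lambda_n\mathcal A^*(I-P_{Q_n})\mathcal A\nu_n\big).\end{cases} \tag{1.3}$$

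Under conditions on the parameters, they obtained weak convergence to a solution of (1.1). They then trained a heart disease classifier and evaluated it on held-out data. The theorem and the experiment measure different things, which leads to the question studied here. Does the solution of the training problem fit new data?

Suppose that each random sample $z$ supplies a constraint $A_z\mu\in Q_z$, and that some point of $C$ satisfies all these constraints. For independent samples $S=(z_1,\dots,z_N)$, put

$$\ell_z(\mu)=\tfrac12\operatorname{dist}^2(A_z\mu,Q_z),\qquad f_S=\frac1N\sum_{i=1}^N\ell_{z_i},\qquad R=\mathbb E_z\ell_z. \tag{1.4}$$

We call $f_S$ the training error and $R$ the test error. The training problem is (1.1) with $\mathcal A=N^{-1/2}(A_{z_i})_i$ and $Q=N^{-1/2}\prod_iQ_{z_i}$. In learning theory, this is a realizable smooth convex problem.

For such problems, the stability arguments of Lei and Ying [13], Schliserman and Koren [17], and Nikolakakis et al. [15] give test error bounds of order $1/n+n/N^2$ for gradient methods with a fixed step size. These bounds deteriorate after $N$ steps.

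In 2023, Zhang, Teng and Zhang [25] proved a matching lower bound for $n=O(N)$. They conjectured that the later deterioration is an artifact of the analysis, so that gradient descent and stochastic gradient descent keep the error $O(1/N)$ as $n\to\infty$. They verified this in dimension one and, up to logarithms, for scalar linear regression, using [21].

Bad empirical minimizers are known from Shalev-Shwartz et al. [20] and Feldman [10]. Gradient descent can overfit when the loss is only required to be Lipschitz [2,18], and sharpness-aware methods can overfit smooth losses [19]. In 2026, Burla and Livni [6] constructed problems of linear dimension in which all empirical minimizers fail, and deduced a lower bound for long runs of gradient descent. That mechanism is unavailable in a consistent problem, where the true solution is itself an empirical minimizer.

In this paper, under the normalization of Section 2, we prove the following.

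- Training error $\varepsilon\le c/N$ forces worst-case test error at least $c\min\{1,1/(\varepsilon N^2)\}$. This holds for every method that moves at most a fixed multiple of the distance to the training solutions, and for every Krylov-type method (Theorem 3.3 and Corollary 3.4).
- For (1.2), and for its inertial Mann version under condition (3.1), the worst-case test error has exact order $\min\{1,1/n+n/N^2\}$ (Theorem 3.5). The conjecture of [25] is false for both of its algorithms (Corollary 4.2).
- For (1.2) and the same inertial Mann version, the weak limit can fail on one fixed problem as $N\to\infty$ (Theorem 3.6). Strong convergence of the population iteration excludes this (Proposition 3.7).

## 2. Preliminaries

All Hilbert spaces are real and separable. An *admissible problem* consists of a closed convex set $C\subset H_1$, a starting point $\mu_1\in C$, and a random pair $(A_z,Q_z)$ with the following properties:

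- $A_z:H_1\to H_2$ is linear, $\|A_z\|\le1$, and $Q_z\subset H_2$ is closed and convex;
- $z\mapsto\ell_z(\mu)$ is measurable for every $\mu$;
- some $\mu^*\in C$ with $\|\mu^*-\mu_1\|\le1$ satisfies $A_z\mu^*\in Q_z$ for all $z$.

The set of training solutions is $\Omega_S=\{\mu\in C:f_S(\mu)=0\}$. We write $s_-=\max\{-s,0\}$.

**Lemma 2.1.** *Let $f$ be an average or an expectation of functions $\frac12\operatorname{dist}^2(A\,\cdot,Q)$ with $\|A\|\le1$ and a common zero. Then $f$ is convex and differentiable, and*

(i) $\langle\nabla f(\mu)-\nabla f(\nu),\mu-\nu\rangle\ge\|\nabla f(\mu)-\nabla f(\nu)\|^2$;

(ii) $\|\nabla f(\mu)\|^2\le2f(\mu)$;

(iii) $f(\mu)\le2f(\nu)+\|\mu-\nu\|^2$.

For one function, these standard facts follow from $\nabla f=A^*(I-P_Q)A$ and the firm nonexpansiveness of $I-P_Q$. They pass to averages by Jensen's inequality.

**Lemma 2.2.** [16] *Let $\Omega\subset H_1$ be nonempty. If $\|\mu_n-p\|$ converges for every $p\in\Omega$ and all weak cluster points of $\{\mu_n\}$ lie in $\Omega$, then $\{\mu_n\}$ converges weakly to a point of $\Omega$.*

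**Lemma 2.3.** [12] *Given $P$ vectors of norm at most one and $0<\delta<1/3$, there is a linear map $\Phi$ into $\mathbb R^D$, with $D=O(\delta^{-2}\ln(2P))$, such that $|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\delta$ for all $u,v$ among these vectors.*

**Lemma 2.4.** [23, Lemma 3.4] *Independent bounded random symmetric matrices $X_i$ satisfy*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).$$

## 3. Main results

We consider (1.3) with exact projections and constant parameters. The function $f$ is as in Lemma 2.1, and $f=f_S$ in training.

**Algorithm 3.1. Inertial Mann CQ algorithm**

**Initialization:** Choose $\sigma\in[0,1)$, $\alpha\in(0,1]$ and $\lambda\in(0,2)$. Put $\mu_0=\mu_1$ and $n=1$.

**Step 1.** Compute $\nu_n=\mu_n+\sigma(\mu_n-\mu_{n-1})$.

**Step 2.** Compute $y_n=P_C(\nu_n-\lambda\nabla f(\nu_n))$.

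**Step 3.** Compute $\mu_{n+1}=(1-\alpha)\nu_n+\alpha y_n$. Increase $n$ by one and return to Step 1.

Whenever Algorithm 3.1 is used, we assume that

$$2\alpha\chi<4-\lambda,\qquad\text{where}\quad\chi=\frac{1-\sigma+2\sigma^2}{(1-\sigma)^2}. \tag{3.1}$$

This is the usual condition for inertial Mann iterations (see [9]), applied to the $2/(4-\lambda)$-averaged map in Step 2. It includes (1.2) for every $\lambda\in(0,2)$, and it allows any $\sigma<1$ when $\alpha$ is small enough.

The letters $K,c$ denote positive constants that depend only on $\sigma,\alpha,\lambda$ and may change from line to line. Constants in $O(\cdot)$ are absolute.

Put $d_n=\mu_n-\mu_{n-1}$, $g_n=\nabla f(\nu_n)$, $\gamma_n=\nu_n-y_n$ and $b=\sigma/(1-\sigma)$. Then

$$d_{n+1}=\sigma d_n-\alpha\gamma_n. \tag{3.2}$$

For two sequences $\{\mu_n\}$ and $\{\mu_n'\}$, define

$$V_n=\|\mu_n-\mu_n'+b(d_n-d_n')\|^2+b^2\|d_n-d_n'\|^2.$$

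Note that $\|\mu_n-\mu_n'\|^2\le2V_n$.

**Lemma 3.1.** *Apply one iteration of Algorithm 3.1, with the same $f$ and $C$, to arbitrary pairs $(\mu_n,\mu_{n-1})$ and $(\mu_n',\mu_{n-1}')$. Then*

$$V_{n+1}\le V_n-c\big(\|\gamma_n-\gamma_n'\|^2+\langle g_n-g_n',\nu_n-\nu_n'\rangle\big).$$

*Proof.* Write $Y=\nu_n-\nu_n'$, $g=g_n-g_n'$, $\gamma=\gamma_n-\gamma_n'$ and $d=d_n-d_n'$. By (3.2),

$$V_n=\|Y+b\sigma d\|^2+b^2\|d\|^2,\qquad V_{n+1}=\|Y+b\sigma d-(1+b)\alpha\gamma\|^2+b^2\|\sigma d-\alpha\gamma\|^2.$$

Expanding, with $(1+b)\sigma=b$ and $\chi=1+b+2b^2$, gives

$$V_{n+1}-V_n=-(1+b)\alpha\big(2\langle\gamma,Y\rangle-\alpha\chi\|\gamma\|^2\big)-b^2(1+2b)\|(1-\sigma)d+\alpha\gamma\|^2.$$

The projection inequality yields $\langle\gamma-\lambda g,Y-\gamma\rangle\ge0$. For $0<\theta<1$, Young's inequality and Lemma 2.1(i) give $\langle g,\gamma\rangle\le\theta\langle g,Y\rangle+\|\gamma\|^2/(4\theta)$. Hence

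$$\langle\gamma,Y\rangle\ge\Big(1-\frac{\lambda}{4\theta}\Big)\|\gamma\|^2+\lambda(1-\theta)\langle g,Y\rangle.$$

By (3.1), we can choose $\theta$ with $2-\lambda/(2\theta)>\alpha\chi$. This proves the lemma. □

**Lemma 3.2.** *Let $p\in C$ satisfy $f(p)=0$, and put $\rho=\|\mu_1-p\|$. Then Algorithm 3.1 has the following properties:*

(i) $\|\mu_n-p\|\le\sqrt2\rho$, $\|\mu_n-\mu_1\|\le3\rho$ *and* $\|\nu_n-p\|\le5\rho$;

(ii) $\sum_n\big(f(\nu_n)+\|\gamma_n\|^2+\|d_n\|^2\big)\le K\rho^2$;

(iii) $f(\mu_n)\le K_1\rho^2/n$, *where $K_1$ depends only on $\sigma,\alpha,\lambda$;*

(iv) *$\{\mu_n\}$ converges weakly to a point $\mu_\infty\in C$ with $f(\mu_\infty)=0$.*

*Proof.* (i), (ii). Apply Lemma 3.1 with $\mu_n'\equiv p$. Then $V_n\le V_1=\rho^2$, which gives (i). Since $\langle g_n,\nu_n-p\rangle\ge f(\nu_n)$, summation bounds the first two series in (ii). The third is bounded by (3.2), because $\sigma<1$.

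(iii) Fix $m\ge1$ and put $\Delta_m=\|d_m\|^2+\|d_{m+1}\|^2$. For $j>m$, define $\omega_j\ge0$ by

$$\omega_j^2=\|g_j-g_{j-1}\|^2+\|\gamma_j-\gamma_{j-1}\|^2+\|d_{j+1}-d_j\|^2+\|d_j-d_{j-1}\|^2.$$

Apply Lemma 3.1 to the sequence and its shift by one index. Together with Lemma 2.1(i) and the difference of consecutive equations (3.2), this gives

$$\sup_{n\ge m}\Delta_n+\sum_{j>m}\omega_j^2\le K\Delta_m. \tag{3.3}$$

Let $F_j=f(\nu_j)-\langle g_j,\gamma_j\rangle$. Convexity and the projection inequality $\langle\gamma_j-\lambda g_j,y_{j-1}-y_j\rangle\le0$ imply

$$\lambda(F_{j-1}-F_j)\ge\langle\gamma_j,y_{j-1}-y_j\rangle+\lambda\langle g_j-g_{j-1},\gamma_{j-1}\rangle.$$

By (3.2),

$$y_{j-1}-y_j=\frac{\alpha\gamma_j+d_{j+1}-d_j}{1-\sigma}-\sigma(d_j-d_{j-1})+\gamma_j-\gamma_{j-1}.$$

Therefore

$$\lambda(F_{j-1}-F_j)\ge\alpha\|\gamma_j\|^2-K\omega_j\|\gamma_j\|-K\omega_j^2\ge-K\omega_j^2,$$

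and (3.3) gives $F_n\le F_m+K\Delta_m$ for $n\ge m$. Also $|\langle g_j,\gamma_j\rangle|\le\frac12f(\nu_j)+\|\gamma_j\|^2$ and $\|\gamma_j\|^2\le K\Delta_j$. Thus

$$f(\nu_n)+\Delta_n\le K\big(f(\nu_m)+\Delta_m\big),\qquad n\ge m.$$

Sum over $m\le n$, and use (ii) and Lemma 2.1(iii).

(iv) For $\mu_n'\equiv p$, the sequence $V_n$ converges. Since $d_n\to0$, so does $\|\mu_n-p\|$. Moreover, $f(\mu_n)\to0$ and $\operatorname{dist}(\mu_n,C)\le\|d_n\|+\|\gamma_n\|\to0$. Weak lower semicontinuity and Lemma 2.2 finish the proof. □

The next theorem is the main construction, and it does not refer to a particular algorithm. When $\mu_1=0$, let $\mathcal K_S$ be the smallest linear subspace that $\nabla f_S$ maps into itself. It contains every point obtainable from $0$ by gradient evaluations and linear combinations. We call a method *Krylov-type* if its iterates lie in $\mathcal K_S$.

**Theorem 3.3.** *Let $B\ge1$, $N\ge2$, and let $k$ be an integer with $1\le k\le N/2$. There are admissible problems with $C=H_1$ and $\mu_1=0$ of each of the following kinds:*

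(a) *all $Q_z$ are singletons, and $\ln\dim H_1=O(k\ln(BN))$;*

(b) *$A_z=I$, all $Q_z$ are polyhedra, and $\dim H_1=O(B^2kN^2\ln(BN))$.*

*For each of them, with probability at least $1-1/(400N)$, every $\mu$ with*

$$\|\mu\|\le B\operatorname{dist}(0,\Omega_S) \tag{3.4}$$

*satisfies*

$$\sqrt{kN\,f_S(\mu)}+\sqrt{\frac Nk\,R(\mu)}\ \ge\ \frac1{300B}. \tag{3.5}$$

*In case (a), on the same event, (3.5) also holds for every $\mu\in\mathcal K_S$.*

The unknowns will be indexed by sets of samples, and the equations of $z$ will link each set $U$ with $U\cup\{z\}$. The training equations carry the value at the empty set to the subsets of $S$. A new sample asks for this value on further sets, where it is absent.

The weights are chosen so that the network of training equations has resistance $O(kN)$, and Step 2 below is the corresponding flow estimate. The first level of the network resembles the example in [25]. Storing the sample in the iterate is an idea used, in a different way, in [18].

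*Proof.* Put $\beta=1/(4B)$ and $M=\lceil200B^2N^3\rceil$, and let $z$ be uniform on $\{1,\dots,M\}$. The samples are distinct with probability at least $1-N^2/(2M)\ge1-1/(400N)$. On this event we regard $S$ as an $N$-element set.

**Step 1. The equations.** Let $X$ be the Euclidean space with orthonormal basis $e_U$, indexed by the sets $U\subset\{1,\dots,M\}$ with $|U|\le k$. Define

$$m_0=1,\qquad m_j=\frac1{\sqrt{jk}}\quad(1\le j\le k),\qquad w_j=\Big(m_j\Big/\binom Nj\Big)^{1/2}.$$

Since $k\le N/2$, we have $w_j\le w_{j-1}$. Also

$$\sum_{j=0}^km_j\le3,\qquad\sum_{j=1}^k\frac1{jm_j}\le2k. \tag{3.6}$$

Define $E_z:X\to X$ by

$$(E_zx)_U=x_U-\frac{w_{|U|}}{w_{|U|-1}}\,x_{U\setminus\{z\}}\quad\text{if }z\in U,$$

and $(E_zx)_U=0$ otherwise. Its rows have disjoint supports, so $\|E_z\|\le\sqrt2$.

For each $N$-element set $S$, let $\xi^S=\sum_{U\subset S,\,|U|\le k}w_{|U|}e_U$. Then

$$\xi^S_\emptyset=1,\qquad\|\xi^S\|^2\le3,\qquad E_z\xi^S=0\quad(z\in S). \tag{3.7}$$

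**Step 2. An identity linking training and test residuals.** Fix $S$ and define

$$L_j(x)=\frac1{\binom Njw_j}\sum_{U\subset S,\ |U|=j}x_U,\qquad 0\le j\le k.$$

For $z\in S$ and $1\le j\le k$, let $q_{z,j}\in X$ have the entry $1/(j\binom Njw_j)$ at every $j$-element set $U$ with $z\in U\subset S$, and zero elsewhere. Since $(N-j+1)\binom N{j-1}=j\binom Nj$, counting gives

$$\sum_{z\in S}\langle q_{z,j},E_zx\rangle=L_j(x)-L_{j-1}(x),\qquad\|q_{z,j}\|^2=\frac1{Njm_j}. \tag{3.8}$$

For $z\notin S$, let $q_{z,j}$ have the entry $1/(\binom N{j-1}w_j)$ at every $j$-element set $U$ with $z\in U\subset S\cup\{z\}$, and zero elsewhere. Then

$$\langle q_{z,j},E_zx\rangle=\langle q_{z,j},x\rangle-L_{j-1}(x),\qquad\|q_{z,j}\|^2=\frac{N-j+1}{jm_j}. \tag{3.9}$$

Set

$$G_{z,S}=\begin{cases}\frac12\sqrt{N/k}\;E_z^*\sum_{j=1}^k(1-j/k)\,q_{z,j},&z\in S,\\[4pt] \frac1{2\sqrt{kN}}\;E_z^*\sum_{j=1}^kq_{z,j},&z\notin S,\end{cases}\qquad h_S=\frac1{k(M-N)}\sum_{z\notin S}\sum_{j=1}^kq_{z,j}.$$

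For fixed $z$, the vectors $q_{z,j}$ are orthogonal. By (3.6), each $G_{z,S}$ therefore has the form $E_z^*y$ with $\|y\|\le1/\sqrt2$. In particular, $\|G_{z,S}\|\le1$. The summands of $h_S$ have disjoint supports, so

$$\|h_S\|^2\le\frac{2N}{k(M-N)}\le\Big(\frac\beta4\Big)^2. \tag{3.10}$$

Summation by parts gives

$$L_0=\frac1k\sum_{j=1}^kL_{j-1}-\sum_{j=1}^k\Big(1-\frac jk\Big)(L_j-L_{j-1}).$$

Insert (3.8) and (3.9), and average over $z\notin S$. Since $L_0(x)=x_\emptyset$, we obtain

$$e_\emptyset=h_S-\frac{2\sqrt{kN}}N\sum_{z\in S}G_{z,S}-\frac{2\sqrt{N/k}}{M-N}\sum_{z\notin S}G_{z,S}. \tag{3.11}$$

**Step 3. The two problems.** For (a), take $H_1=H_2=X\times\mathbb R$ and

$$A_z(x,t)=\tfrac12(E_zx,\ x_\emptyset+\beta t),\qquad Q_z=\{(0,\beta/2)\}.$$

Then $\|A_z\|\le1$. In this case put $\Phi=I$ and $\delta=0$.

For (b), put $\delta=\beta/(40\sqrt{kN})$. Apply Lemma 2.3 to $e_\emptyset$ and all the vectors $G_{z,S'}$, $\xi^{S'}/\sqrt3$ and $h_{S'}/\|h_{S'}\|$, where $S'$ ranges over the $N$-element sets. There are at most $(M+2)M^N+1$ of them, so $D=O(B^2kN^2\ln(BN))$. Take $H_1=H_2=\mathbb R^D\times\mathbb R$, $A_z=I$, and

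$$Q_z=\big\{(x,t):\ |\langle\Phi e_\emptyset,x\rangle+\beta t-\beta|\le\delta,\quad|\langle\Phi G_{z,S'},x\rangle|\le\delta\text{ for all }S'\big\}.$$

Neither problem depends on the sample drawn. Both are admissible with $\mu^*=(0,1)$.

By (3.7), $\langle G_{z,S'},\xi^S\rangle=0$ for all $z\in S$ and all $S'$. Thus $(\beta\Phi\xi^S,0)\in\Omega_S$ in both cases, and

$$\operatorname{dist}(0,\Omega_S)\le2\beta. \tag{3.12}$$

For $\mu=(x,t)$, write $r_z=\operatorname{dist}(A_z\mu,Q_z)$. In both cases,

$$|\langle\Phi G_{z,S},x\rangle|\le\delta+2r_z,\qquad|\langle\Phi e_\emptyset,x\rangle+\beta t-\beta|\le\delta+2r_z. \tag{3.13}$$

The mean of $r_z$ over $z\in S$ is at most $\sqrt{2f_S(\mu)}$. Since $M\ge2N$, its mean over $z\notin S$ is at most $2\sqrt{R(\mu)}$.

**Step 4. Points satisfying (3.4).** Let $\Theta$ denote the left side of (3.5). By (3.4) and (3.12), $\|\mu\|\le1/2$. With (3.10), this gives

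$$|t|\le\tfrac12,\qquad|\langle\Phi h_S,x\rangle|\le\beta/4. \tag{3.14}$$

Apply $\Phi$ to (3.11) and take the inner product with $x$. By (3.13) and (3.14),

$$\frac\beta4\le\big(1+2\sqrt{kN}\big)\big(\delta+2\sqrt{2f_S(\mu)}\big)+2\sqrt{N/k}\,\big(\delta+4\sqrt{R(\mu)}\big)\le5\delta\sqrt{kN}+9\Theta.$$

Since $5\delta\sqrt{kN}\le\beta/8$, we get $\Theta\ge\beta/72$. This proves (3.5).

**Step 5. Points of $\mathcal K_S$ in case (a).** Consider the subspace of pairs $(x,t)$ for which $x$ is supported on subsets of $S$ and $t=\beta\langle\xi^S,x\rangle$. For $z\in S$, the operator $E_z^*E_z$ preserves this support, and $A_z(\beta\xi^S,-1)=0$. Hence $\nabla f_S$ maps the subspace into itself, so the subspace contains $\mathcal K_S$.

At its points, $\langle h_S,x\rangle=0$. Thus (3.11) and (3.13) give $|L_0(x)|\le8\Theta$. By (3.6) and (3.8),

$$|L_j(x)-L_0(x)|\le\sqrt{2k/N}\sum_{z\in S}\|E_zx\|\le4\Theta.$$

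Consequently, $|t|=\beta\,|\sum_jm_jL_j(x)|\le9\Theta$. Either $\Theta\ge1/18$, or (3.14) holds and the calculation in Step 4 applies. □

**Corollary 3.4.** *Let $B\ge1$, $N\ge2$, $c_B=(600B)^{-2}$ and $0<\varepsilon\le c_B/N$. For a suitable $k$, both problems of Theorem 3.3 have the following property with probability at least $1-1/(400N)$. For every $\mu$ satisfying (3.4), and in case (a) also for every $\mu\in\mathcal K_S$,*

$$f_S(\mu)\le\varepsilon\quad\Longrightarrow\quad R(\mu)\ge\frac{c_B^2}2\min\Big\{1,\frac1{\varepsilon N^2}\Big\}.$$

*Proof.* Take $k=\min\{\lfloor N/2\rfloor,\lfloor c_B/(\varepsilon N)\rfloor\}$. The first term in (3.5) is at most $1/(600B)$, so $R(\mu)\ge c_Bk/N$. Finally, $k/N\ge\min\{1/3,\ c_B/(2\varepsilon N^2)\}$. □

**Remark 3.1.** A sequence that starts at $0$ and is Fejér monotone with respect to $\Omega_S$ satisfies (3.4) with $B=2$. The minimum-norm training solution satisfies it with $B=1$. Some restriction on $\mu$ is necessary, because $\mu^*$ has zero training and test error.

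Let $\mathcal L(n,N)$ be the supremum of $\mathbb E R(\mu_n)$ over all admissible problems, where $\mu_n$ is generated by Algorithm 3.1 with $f=f_S$. The value $n=\infty$ refers to the weak limit.

**Theorem 3.5.** *Assume (3.1). For all $N\ge2$ and $1\le n\le\infty$,*

$$c\min\Big\{1,\ \frac1n+\frac n{N^2}\Big\}\le\mathcal L(n,N)\le K\min\Big\{1,\ \frac1n+\frac n{N^2}\Big\}.$$

*The lower bound holds already for finite-dimensional problems with $C=H_1$ and singleton sets $Q_z$.*

*Proof.* **Upper bound.** Lemma 3.2(i) gives $R(\mu_n)\le\frac12\|\mu_n-\mu^*\|^2\le1$, including for $n=\infty$.

For finite $n$, we adapt the on-average stability argument of [13,17]. Let $\mu_n^{(i)}$ be generated with $f_S-\ell_{z_i}/N$, so that it is independent of $z_i$. Starting from $(\mu_j,\mu_{j-1})$, the updates for the two functions differ by at most $2\|\nabla\ell_{z_i}(\nu_j)\|/N$. Since $\sqrt{V_j}$ is a seminorm of the difference of the two pairs, Lemma 3.1 and the triangle inequality give

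$$\|\mu_n-\mu_n^{(i)}\|\le\frac KN\sum_{j<n}\|\nabla\ell_{z_i}(\nu_j)\|.$$

By the Cauchy–Schwarz inequality and Lemmas 2.1(ii) and 3.2(ii),

$$\frac1N\sum_i\|\mu_n-\mu_n^{(i)}\|^2\le\frac{Kn}{N^2}\sum_{j<n}f_S(\nu_j)\le\frac{Kn}{N^2}.$$

Independence gives $\mathbb ER(\mu_n^{(i)})=\mathbb E\ell_{z_i}(\mu_n^{(i)})$. Applying Lemma 2.1(iii) twice and then Lemma 3.2(iii), we find

$$\mathbb ER(\mu_n)\le4\,\mathbb Ef_S(\mu_n)+\frac3N\sum_i\mathbb E\|\mu_n-\mu_n^{(i)}\|^2\le K\Big(\frac1n+\frac n{N^2}\Big).$$

**Lower bound.** For finite $n$, first take $C=\mathbb R$, $\mu_1=0$ and $\ell_z(\mu)=\frac\eta2(\mu-1)^2$, where $\eta=(1-\sigma)/(20n)$. By (3.2) and Lemma 3.2(i), $|\mu_n|\le10\eta n/(1-\sigma)=1/2$. Hence $\mathcal L(n,N)\ge c/n$.

Let $c_3$ be the constant of Corollary 3.4 for $B=3$. If $n<K_1N/c_3$, then $n/N^2\le K/n$, and we are done. Otherwise apply Corollary 3.4, case (a), with $\varepsilon=K_1/n$. Its hypotheses hold by Lemma 3.2 with $p=P_{\Omega_S}0$. It gives $\mathcal L(n,N)\ge c\min\{1,n/N^2\}$.

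For $n=\infty$, apply the same corollary with $\varepsilon=c_3/N^2$. □

**Remark 3.2.** Taking $n=\lceil K_1/\varepsilon\rceil$ in the upper bound shows that the order in Corollary 3.4 is optimal for every fixed $B\ge3$.

The problems above depend on $N$. One might still expect the limit to succeed on each fixed problem once there are enough samples. The next theorem shows that it need not. We use a slow rotation through orthogonal directions, as in the examples of Baillon [4] and Hundal [11], together with the random coordinate masks of [20].

**Theorem 3.6.** *Assume (3.1). There is an admissible problem with $C=H_1=\ell_2\oplus\ell_2$, depending on $\sigma,\alpha,\lambda$ but not on $N$, such that for every $N\ge1$, with probability at least $1-e^{-N/10}$,*

$$R(\mu_\infty)\ge\frac1{288}\qquad\text{and}\qquad\liminf_{n\to\infty}R(\mu_n)\ge\frac1{288}.$$

*Proof.* **Step 1. The problem.** Let $\{e_j\}$ and $\{u_j\}$ be orthonormal bases of the two summands. Put $\mu_1=e_1$ and $\mu^*=0$.

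Divide the quarter circle from $e_j$ to $e_{j+1}$ into $10\cdot2^j$ equal arcs, and call these arcs stage $j$. Number all arcs consecutively by $m=1,2,\dots$. Arc $m$ has length $\theta_m$, belongs to stage $j(m)$, and runs from $v_{m-1}$ to $v_m$. Let $\tau_m$ be its unit tangent at $v_{m-1}$. Then

$$v_m=\cos\theta_m\,v_{m-1}+\sin\theta_m\,\tau_m,\qquad\prod_m\cos\theta_m\ge1-\frac12\sum_m\theta_m^2\ge\frac78. \tag{3.15}$$

Moreover,

$$\langle\tau_l,v_{m-1}\rangle\ge0\qquad(l\le m). \tag{3.16}$$

To see this, write $\tau_l=-\sin\psi\,e_j+\cos\psi\,e_{j+1}$. The point $v_{m-1}$ either lies on the same quarter circle at an angle at least $\psi$, or has nonnegative coordinates and no $e_j$ component.

Put $a_m=\tau_m+u_{j(m)}$, $\eta_m=2^{-m-3}$ and $K_2=15\alpha\lambda/(1-\sigma)$. Starting with $n_0=1$ and $\epsilon_1=1/8$, choose integers $n_m>n_{m-1}$ and numbers $\epsilon_{m+1}>0$ successively so that

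$$\frac{K_1}{n_m}\le\frac{\epsilon_m\eta_m^2}{64},\qquad\epsilon_{m+1}\le\min\Big\{\frac{\epsilon_m}2,\ \frac{\eta_m}{K_2n_m}\Big\}. \tag{3.17}$$

A sample is a sequence $z=(z(j))_{j\ge1}$ of independent fair bits. Define

$$A_z\mu=\Big(\big(\sqrt{\epsilon_m}\,\langle a_m,\mu\rangle\big)_m,\ \big(z(j)\langle u_j,\mu\rangle/\sqrt2\big)_j\Big),\qquad Q_z=\ell_2^+\times\{0\},$$

where $\ell_2^+$ is the nonnegative cone. Since $\|A_z\|^2\le2\sum_m\epsilon_m+1/2\le1$, the problem is admissible. If $p_j$ is the sample mean of the $j$th bit, then

$$f_S(\mu)=\frac12\sum_m\epsilon_m\langle a_m,\mu\rangle_-^2+\frac14\sum_jp_j\langle u_j,\mu\rangle^2.$$

**Step 2. The good event.** If $0<p_j<2^{-j-6}$, then $N>2^{j+6}\ge128$. By Hoeffding's inequality, the probability that this happens for some $j$ is at most $e^{-N/8}\log_2N\le e^{-N/10}$ when $N>128$. It is zero otherwise.

Exclude this event. Almost surely there is a first index $J$ with $p_J=0$, and then $p_j\ge2^{-j-6}$ for all $j<J$. Note that $\epsilon_m\le2^{-j(m)-2}$. Lemma 3.2(iii) and (3.17) therefore give

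$$\langle a_m,\mu_{n_m}\rangle\ge-\eta_m\quad\text{for all }m,\qquad|\langle u_{j(m)},\mu_{n_m}\rangle|\le\eta_m\quad\text{if }j(m)<J. \tag{3.18}$$

**Step 3. The iterates follow the arcs.** Since $C=H_1$,

$$d_{n+1}=-\alpha\lambda\sum_{i\le n}\sigma^{n-i}\nabla f_S(\nu_i). \tag{3.19}$$

By (3.16) and $\|\nu_i\|\le5$,

$$\langle-\nabla f_S(\nu_i),v_{m-1}\rangle\ge-5\sqrt2\sum_{l>m}\epsilon_l\ge-15\epsilon_{m+1}.$$

Thus (3.17) and (3.19) imply $\langle\mu_{n_m}-\mu_{n_{m-1}},v_{m-1}\rangle\ge-\eta_m$.

Put $s_m=\langle\mu_{n_m},v_m\rangle$, so that $s_0=1$. From (3.15) and (3.18),

$$s_m\ge\cos\theta_m\,s_{m-1}-2\eta_m-\sin\theta_m\,\langle u_{j(m)},\mu_{n_m}\rangle. \tag{3.20}$$

**Step 4. The unobserved coordinate grows.** For every $l$, both $\langle a_l,u_J\rangle$ and $\langle a_l,u_J-e_{J+1}\rangle$ are nonnegative. Since $p_J=0$, formula (3.19) shows that

$$\langle\mu_n,u_J\rangle\quad\text{and}\quad\langle\mu_n,u_J-e_{J+1}\rangle$$

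are nondecreasing in $n$. Both start at zero.

Let $m^*$ be the last arc of stage $J$, and put $s=\langle\mu_{n_{m^*}},u_J\rangle$. Since $v_{m^*}=e_{J+1}$, we have $s\ge s_{m^*}$.

Now iterate (3.20). Before stage $J$, use (3.18). During stage $J$, whose total length is $\pi/2$, use $0\le\langle\mu_{n_m},u_J\rangle\le s$. This gives

$$s\ge s_{m^*}\ge\frac78-3\sum_m\eta_m-\frac\pi2s=\frac12-\frac\pi2s.$$

Hence $\langle\mu_n,u_J\rangle\ge s>1/6$ for all $n\ge n_{m^*}$, and also for the weak limit. Finally, $R(\mu)\ge\frac18\langle\mu,u_J\rangle^2$ for every $\mu$. □

The following proposition explains the role of weak convergence in this example. Part (i) uses a familiar telescoping argument for minimum-norm interpolation; compare Liang and Recht [14].

**Proposition 3.7.** *Fix an admissible problem and an infinite sequence of independent samples. Let $S_N$ consist of the first $N$ samples.*

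(i) *The nearest training solutions $\bar\mu_N=P_{\Omega_{S_N}}\mu_1$ satisfy $\sum_N\mathbb ER(\bar\mu_N)\le1/2$. In particular, $R(\bar\mu_N)\to0$ almost surely.*

(ii) *Assume (3.1), and suppose that Algorithm 3.1 with $f=R$ converges strongly to $\tilde\mu$. Then the weak limits obtained with $f=f_{S_N}$ converge to $\tilde\mu$ in norm almost surely, and their test errors tend to zero.*

*Proof.* (i) The sets $\Omega_{S_N}$ decrease. By the projection inequality,

$$2\ell_{z_{N+1}}(\bar\mu_N)\le\|\bar\mu_{N+1}-\bar\mu_N\|^2\le\|\bar\mu_{N+1}-\mu_1\|^2-\|\bar\mu_N-\mu_1\|^2.$$

Take expectations and sum, using $\|\bar\mu_N-\mu_1\|\le1$.

(ii) Lemma 3.2 gives $\tilde\mu\in C$ and $R(\tilde\mu)=0$. Thus $\tilde\mu\in\Omega_{S_N}$ for all $N$, almost surely.

Apply the strong law of large numbers to $\nabla\ell_z$ at the extrapolated points of the population iteration. Since all gradients are $1$-Lipschitz, induction shows that each fixed training iterate converges almost surely to the corresponding population iterate as $N\to\infty$.

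By Lemma 3.1 with $\mu_n'\equiv\tilde\mu$, for every $m$,

$$\|\mu_\infty-\tilde\mu\|\le K\big(\|\mu_m-\tilde\mu\|+\|\mu_{m-1}-\tilde\mu\|\big).$$

Let $N\to\infty$ and then $m\to\infty$. □

## 4. Application to data classification problem

Consider a linear model whose output on the sample $z$ is the vector $A_z\mu$, with target $Q_z=\{T_z\}$. The extreme learning machine in [22] has this form. We measure accuracy by counting a sample as correctly fitted when $\|A_z\mu-T_z\|\le1/400$.

Take $C=H_1$ and the starting point $0$. With the level function $q=\frac12\|\cdot-T\|^2$ used in [22], where $T$ is the scaled vector of training targets, the direction in (1.3) equals $\frac12\nabla f_S(\nu_n)$. Hence (1.3) is Krylov-type for every choice of its parameters, including adaptive choices. So is FISTA [5].

**Corollary 4.1.** *For every $N\ge2$, there is an admissible finite-dimensional linear model with the following property. With probability at least $1-1/(400N)$, whenever a Krylov-type method converges to a training solution, its limit has training accuracy $1$ and test accuracy at most $1/(200N^2)$. On the same problem, Algorithm 3.1 under (3.1), stopped at $n=N$, has expected test accuracy at least $1-K/N$.*

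*Proof.* Use Theorem 3.3(a) with $B=1$ and $k=\lfloor N/2\rfloor$. The limit $(x,t)$ lies in $\mathcal K_S\cap\Omega_S$. Its support and the training equations force $x=x_\emptyset\xi^S$. Thus all $z\notin S$ have the same residual $r$.

By (3.5), $r^2/2\ge R(x,t)\ge k/(300^2N)$, so $r>1/400$. Only the $N$ observed values of $z$ are fitted, and their total probability is $N/M\le1/(200N^2)$. The last assertion follows from Theorem 3.5 and Markov's inequality. □

The conjecture in [25] concerns the mean $\hat\mu_n=\frac1n\sum_{j\le n}\mu_j$ of the iterates of two methods. One is gradient descent on $f_S$. The other is stochastic gradient descent, which at each step uses $\nabla\ell_{z_i}$ for an independent uniform index $i\le N$.

**Corollary 4.2.** *There are absolute constants $c_0,K_0>0$ with the following property. If $N\ge2$, $0<\lambda\le1$ and $\lambda n\ge K_0N$, then there is an admissible finite-dimensional unconstrained least squares problem on which both methods, with step size $\lambda$, satisfy*

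$$\mathbb ER(\hat\mu_n)\ge c_0\min\Big\{1,\frac{\lambda n}{N^2}\Big\}.$$

*Proof.* Use Corollary 3.4, case (a), with $B=2$ and $\varepsilon=1/(\lambda n)$. Let $p=P_{\Omega_S}0$, and let $\phi_j$ be the quadratic loss used at step $j$. Since $\langle\nabla\phi_j(\mu),\mu-p\rangle=2\phi_j(\mu)$, Lemma 2.1(ii) gives

$$\|\mu_{j+1}-p\|^2\le\|\mu_j-p\|^2-2\lambda\phi_j(\mu_j).$$

Thus $\hat\mu_n$ satisfies (3.4), and convexity gives $\mathbb E[f_S(\hat\mu_n)\mid S]\le1/(2\lambda n)$. With conditional probability at least $1/2$, we have $f_S(\hat\mu_n)\le\varepsilon$, and Corollary 3.4 applies. □

These losses are convex, $1$-smooth and realizable, so the conjecture is false for both methods. For singleton targets, however, the effect needs a very large dimension.

**Proposition 4.3.** *Assume (3.1). For an admissible problem with singleton sets $Q_z$ and $\dim H_1=D<\infty$,*

$$\mathbb ER(\mu_n)\le\frac{2K_1}n+\frac{2\ln(1+D)}N.$$

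*Proof.* Put $W_z=A_z^*A_z$, $W=\mathbb EW_z$ and $W_S=\frac1N\sum_iW_{z_i}$. Since $e^{-s}\le1-s/2$ on $[0,1]$, operator monotonicity of the logarithm gives $\log\mathbb Ee^{-W_z}\preceq-W/2$. Lemma 2.4, with the additional constant summand $NW/2$, yields

$$\mathbb E\operatorname{tr}\exp\big(\tfrac N2(W-2W_S)\big)\le D.$$

Let $\Lambda$ be the positive part of the largest eigenvalue of $W-2W_S$. Jensen's inequality gives $\mathbb E\Lambda\le2\ln(1+D)/N$. Finally,

$$R(\mu_n)\le2f_S(\mu_n)+\tfrac12\Lambda\|\mu_n-\mu^*\|^2,$$

and Lemma 3.2 finishes the proof. □

For fixed $B\ge3$, the bound on $\ln\dim H_1$ in Theorem 3.3(a) is therefore optimal up to a factor $O(\ln N)$. Part (b) shows that polynomial dimension suffices once inequality constraints are allowed. Our lower bounds make no claim about the small network or the particular data set used in [22].

## 5. Conclusions

For normalized consistent sampled split feasibility problems, the worst-case test error of the CQ algorithm decreases to order $1/N$ after about $N$ steps and returns to order one after about $N^2$ steps. The same holds for the inertial Mann version under (3.1). The increase comes from a trade-off between training and test error that also binds all Fejér monotone and all Krylov-type methods. On a fixed problem in $\ell_2$, the weak limit can fail however many samples are used. In contrast, on every fixed problem the test error of the nearest training solution tends to zero.

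The upper bound is proved only for exact projections and under (3.1). Its stability argument does not extend to Nesterov's momentum, which can be exponentially unstable [3]. We leave open the smallest dimension in which the polyhedral trade-off holds, and the best trade-off available to methods that need not satisfy (3.4) or stay in $\mathcal K_S$.
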